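# Limits of Extended LMIs and Clique-Wise Decomposition in Distributed Controller Design for Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies how much conservatism structured linear matrix inequalities (LMIs) can remove from discrete-time distributed state-feedback design. Methods are compared by the best decay rate they certify, after subsystems with identical closed neighborhoods have been merged. The largest convex slack structure containing the identity covers the clique-wise LMIs for every choice of cliques. We show that its worst-case advantage over the block-diagonal Lyapunov LMI is a factor between $2h-1$ and $2h$, where $h$ is the length of a longest chain of nested neighborhoods. If $h=1$, as for regular graphs, dynamic slack variables and controllers of any order with this structure gain at most a factor $3$. The underlying nonconvex condition is NP-hard to approximate within any factor on every fixed graph other than a disjoint union of cliques, when the subsystem dimensions are part of the input. Finally, let the state matrix have independent $N(0,g^2/n)$ entries and the gain have $o(n^2/\log n)$ free entries. Then the best rate certified by a sparse Lyapunov matrix tends to $2g$, and that certified by a slack with sparse inverse tends to $\sqrt2\,g$. Both limits are attained without feedback.

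## I. INTRODUCTION

In a large network, each input can use only the states of nearby subsystems. The resulting zeros in the gain destroy the change of variables that makes centralized synthesis convex. Designers therefore rely on sufficient LMI conditions.

The classical condition takes the Lyapunov matrix block diagonal [2]. Extended LMIs move this restriction to a slack variable [3], [4]. Sparsity invariance admits larger slack structures and dynamic factors [6], [7], and Lee [8] recently identified the largest structure for which the substitution remains convex. Clique-wise decomposition starts from Lyapunov matrices with the sparsity of the graph [5]. Fushimi, Watanabe and Sakurama [1] combined it with extended LMIs, obtaining a nonconvex condition and a convex restriction of it. They asked for a better convexification and for an efficient choice of cliques.

These works compare solution sets through inclusions and experiments. To our knowledge, they do not bound the size of the improvement. Static output feedback stabilization is now known to be NP-hard [11]–[14]. That result does not say what the LMIs achieve, or whether requiring a sparse certificate restores tractability.

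We measure conservatism by a scaling factor, as is done for robust LMIs in [16]. With the conventions of Section II, the contributions are as follows.

1. The worst-case advantage of the largest convex slack structure over the block-diagonal LMI is determined to within an additive one on every graph (Theorem 1). No choice of cliques does better than this structure (Lemma 1).
2. On graphs without nested neighborhoods, the corresponding convex hierarchy of dynamic controllers stays within a factor $3$ of the static block-diagonal LMI (Theorem 2).
3. Unless P = NP, the nonconvex condition of [1] has no polynomial-time inner approximation with bounded conservatism, except on disjoint unions of cliques (Theorem 3).
4. On Gaussian plants and sparse graphs, even the nonconvex conditions certify asymptotically nothing better than the zero gain does (Theorem 4).

Section II defines the solution sets, and Section III collects lemmas. Section IV proves the four theorems. Section V treats $H_\infty$ control, and Section VI gives examples.

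*Notations:* $\mathrm{He}\,X=(X+X^*)/2$. The operator norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. The numerical range of $X$ is $\{v^*Xv: v\in\mathbb C^n,\ \|v\|=1\}$, and $w(X)$ is the largest modulus in it. The all-ones vector is $\mathbf 1$, and $\ast$ is a block determined by symmetry.

## II. PROBLEM STATEMENT

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kx(k),$$
where subsystem $i\in\{1,\dots,N\}$ has $n_i$ states and $n=\sum_i n_i$. As in [1], subsystem $i$ also has $n_i$ inputs. Columns of $B$ may vanish. Let $\mathcal G$ be an undirected communication graph, and let $\mathcal N_i$ consist of $i$ and its neighbors. The gain must lie in
$$\mathcal S=\{K: K_{ij}=O\ \text{if } j\notin\mathcal N_i\}.$$
Write $A_K=A+BK$. The matrices $A$ and $B$ need not be sparse.

**Assumption 1.** $\mathcal N_i\ne\mathcal N_j$ for $i\neq j$.

This is arranged by merging nodes with equal $\mathcal N_i$ into one subsystem. Merging leaves $\mathcal S$ unchanged, and "block diagonal" always refers to the merged subsystems. A disjoint union of cliques becomes a graph without edges.

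A *chain* of length $l$ is a sequence of nodes with $\mathcal N_{i_1}\subsetneq\dots\subsetneq\mathcal N_{i_l}$. Let $h$ be the largest length of a chain, and put
$$\mathcal A=\{G: G_{ij}=O\ \text{unless } \mathcal N_i\subset\mathcal N_j\}=\{G:\mathcal SG\subset\mathcal S\}.$$
This algebra is contained in $\mathcal S$ and is closed under inversion.

The static conditions all restrict the extended LMI of [3],
$$\begin{bmatrix}G+G^\top-Q&\ast\\ A_KG&Q\end{bmatrix}\succ O. \tag{1}$$
Each set below consists of the $K\in\mathcal S$ for which (1) has a solution of the stated form.

| Set | Restriction |
|---|---|
| $\mathcal K_{\rm diag}$ | $G=Q$, block diagonal |
| $\mathcal K_{\rm ext}$ | $G$ block diagonal |
| $\mathcal K_{\mathcal A}$ | $G\in\mathcal A$ |
| $\mathcal K_{\rm Lyap}$ | $G=Q$ and $Q^{-1}\in\mathcal S$ |
| $\mathcal K_{\rm slack}$ | $G^{-1}\in\mathcal S$ |
| $\mathcal K_{\rm all}$ | none (all stabilizing $K\in\mathcal S$) |

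The first three become LMIs under $Z=KG\in\mathcal S$. The third is the condition of [6], [7], and it is maximal in the following sense. If $G$ ranges over the matrices with $\mathrm{He}\,G\succ O$ in a subspace containing $I$, then the pairs $(KG,G)$ with $K\in\mathcal S$ form a convex set exactly when that subspace lies in $\mathcal A$ [8, Prop. 4.1].

Testing (1) on vectors $(v,-\bar zv)$ gives
$$\mathrm{He}\big((I-zA_K)G\big)\succ O\qquad(|z|=1). \tag{2}$$
This suggests a larger convex class. Let $z$ be the unit delay. Define $\mathcal K_{\rm dyn}$ as the set of controllers $Z(z)G(z)^{-1}$, where $G(z)=\sum_k G_kz^k$ and $Z(z)=\sum_k Z_kz^k$ are real rational without poles in $|z|\le1$, with $G_k\in\mathcal A$, $Z_k\in\mathcal S$, and
$$\mathrm{He}\,F(z)\succ O\quad(|z|=1),\qquad F(z)=(I-zA)G(z)-zBZ(z). \tag{3}$$
These controllers have the pattern $\mathcal S$, and the closed-loop responses $GF^{-1}$ and $ZF^{-1}$ are stable. The class contains $\mathcal K_{\mathcal A}$. It also contains system level synthesis [9] with these patterns, where $F=I$ or $\|F-I\|_\infty<1$. A scalar central polynomial, in the sense of [10], can be absorbed into $G$ and $Z$.

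For any method $\bullet$, its *certified rate* is
$$r_\bullet=\inf\{r>0:\ \mathcal K_\bullet\neq\emptyset\ \text{for the plant } (A/r,B/r)\}.$$
In particular, $r_{\rm all}=\inf_{K\in\mathcal S}\rho(A_K)$.

**Problem 1.** Determine how far the convex methods can lower $r_{\rm diag}$, whether $r_{\rm Lyap}$ and $r_{\rm slack}$ can be approximated efficiently, and what these rates are for a random plant.

## III. PRELIMINARIES

We first locate the sets of [1] in the table. Choose cliques $\mathcal C_1,\dots,\mathcal C_q$ that cover all nodes and edges. Let $E_{\mathcal C_k}$ select the states of $\mathcal C_k$, and let $E$ stack these matrices. Then $E^\top E$ is positive diagonal. Moreover, $\mathcal S$ is the set of all $E^\top\tilde XE$ with $\tilde X$ block diagonal over the cliques [1, Lemma 3].

Put $E^+=(E^\top E)^{-1}E^\top$, $U=I-EE^+$, $W=\mathrm{blkdiag}(U,U)$, and
$$\Psi=\begin{bmatrix}\tilde G+\tilde G^\top-\tilde Q&\ast\\ EAE^+\tilde G+EBE^+\tilde Z&\tilde Q\end{bmatrix},\qquad K=E^+\tilde Z\tilde G^{-1}E .$$
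Here $\tilde Q\succ O$, the matrices $\tilde G,\tilde Z$ are block diagonal over the cliques, and $\tilde G$ is nonsingular. The convex condition $\mathcal K_{\mathcal S,\rm ext}$ of [1] requires
$$\Psi+\mu W\succ O,\qquad \tilde G^\top U+U\tilde G\succeq\eta U \tag{4}$$
for some $\mu\in\mathbb R$ and $\eta>0$. Its special case $\tilde G=\tilde Q$ defines $\mathcal K_{\mathcal S}$. The nonconvex condition $\hat{\mathcal K}_{\mathcal S,\rm ext}$ requires $\Psi+\mu\tilde H^\top W\tilde H\succ O$, where $\tilde H=\mathrm{blkdiag}(\tilde G,\tilde G)$.

**Lemma 1.** For every choice of cliques,
$$\mathcal K_{\mathcal S,\rm ext}\subset\mathcal K_{\mathcal A},\qquad \hat{\mathcal K}_{\mathcal S,\rm ext}=\mathcal K_{\rm slack}.$$
These relations do not need Assumption 1. Under that assumption, $\mathcal K_{\mathcal S}=\mathcal K_{\rm diag}$, and $\mathcal K_{\mathcal S,\rm ext}=\mathcal K_{\rm ext}$ if $h=1$.

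*Proof.* Assume (4). The matrix $R=\tilde G^\top U+U\tilde G$ is positive semidefinite and $E^\top RE=O$. Hence $O=RE=U\tilde GE$, so $\tilde GE=EG'$ for some $G'$.

The $k$th block row of this identity is $\tilde G_kE_{\mathcal C_k}=E_{\mathcal C_k}G'$. Thus $G'_{ij}\ne O$ only if every chosen clique containing $i$ contains $j$. This forces $\mathcal N_i\subset\mathcal N_j$. Therefore $G=G'(E^\top E)^{-1}$ lies in $\mathcal A$, and $\tilde GE^{+\top}=EG$.

Multiply the first inequality of (4) by $\mathrm{blkdiag}(E^+,E^+)$ on the left and by its transpose on the right. The result is (1) with $Q=E^+\tilde QE^{+\top}$, which proves the inclusion.

If $\tilde G=\tilde Q$, then $G=Q$. Under Assumption 1, symmetric elements of $\mathcal A$ are block diagonal, and all elements are if $h=1$. The reverse inclusions for the last two claims are [1, Lemma 5 and Theorem 1].

For the nonconvex condition, apply congruence by $\tilde H^{-1}$ and Finsler's lemma, as in [1]. The condition is equivalent to
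$$\begin{bmatrix}X+X^\top-P&\ast\\X^\top A_K&P\end{bmatrix}\succ O,$$
where $X=E^\top\tilde G^{-1}E\in\mathcal S$ and $P=E^\top\tilde G^{-\top}\tilde Q\tilde G^{-1}E$. This is congruent to (1) with $G=X^{-1}$.

Conversely, write a feasible $X\in\mathcal S$ as $E^\top\tilde XE$. A small perturbation makes $\tilde X$ nonsingular and preserves the strict inequality. Take $\tilde G=\tilde X^{-1}$. Every $P\succ O$ and $K\in\mathcal S$ then arise from suitable $\tilde Q$ and $\tilde Z$. ∎

**Lemma 2.**

a) If $Y$ is real and $H=\mathrm{He}\,Y\succ O$, then $YH^{-1}Y^\top\succeq H$ and $O\prec\mathrm{He}(Y^{-1})\preceq H^{-1}$.

b) If $F=\sum_kF_kz^k$ satisfies (3), then $H=\mathrm{He}\,G_0\succ O$ and $\|H^{-1/2}F_kH^{-1/2}\|\le2$ for $k\ge1$.

*Proof.* a) With $S=Y-H$ we have $YH^{-1}Y^\top=H+SH^{-1}S^\top$. The inverse of this matrix is $\mathrm{He}(Y^{-1})$.

b) Average $\begin{bmatrix}1&z^k\\ \bar z^k&1\end{bmatrix}\otimes(F+F^*)\succeq O$ over the unit circle. Since $F_0=G_0$, the result is $\begin{bmatrix}2H&F_k^\top\\F_k&2H\end{bmatrix}\succeq O$. Also $H\succ O$, being the mean of $\mathrm{He}\,F$. ∎

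The next lemma lists the known results used for random plants. Throughout, $\Gamma$ is an $n\times n$ matrix with independent real $N(0,1/n)$ entries.

**Lemma 3.**

a) (Ando [17].) If $w(A_K)<1$, then (1) is feasible with $G=I$.

b) (Crouzeix–Palencia [18].) Let $\Phi$ be a matrix-valued rational function with $\|\Phi\|\le1$ on the numerical range of $Y$. Then the block matrix $[\Phi_{ij}(Y)]$ has norm at most $1+\sqrt2$.

c) (Warren [19], Pollack–Roy [20].) Any $t$ real polynomials of degree at most $d$ in $p$ variables realize at most $(Cdt)^p$ sign patterns in $\{-,0,+\}^t$, where $C$ is an absolute constant.

d) (See [21].) The singular values of $\Gamma$ follow the quarter-circle law on $[0,2]$. For fixed $|z|=1$, the eigenvalues of the Wigner matrix $\mathrm{He}(z\Gamma)$ follow the semicircle law on $[-\sqrt2,\sqrt2]$. The two norms tend to $2$ and $\sqrt2$ in probability.

e) (See [22].) If $f$ is $\lambda$-Lipschitz for $\|\cdot\|_F$, then $f(\Gamma)$ deviates from its mean by $t$ in a given direction with probability at most $e^{-nt^2/(2\lambda^2)}$.

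## IV. MAIN RESULT

We begin with static slack variables. Fix the graph and the subsystem dimensions. Let $\kappa$ be the smallest constant such that $r_{\rm diag}\le\kappa\,r_{\mathcal A}$ for all plants.

**Theorem 1.** Under Assumption 1,
$$2h-1\le\kappa\le2h,$$
and $\kappa=2h$ if there are two disjoint chains of length $h$. Moreover, every $K\in\mathcal K_{\mathcal A}$ belongs to $\mathcal K_{\rm diag}$ for the plant $(A/2h,B/2h)$. In particular, $r_{\rm diag}\le2h\,r_{\mathcal S,\rm ext}$ for every choice of cliques.

*Proof.* Let (1) hold with $G\in\mathcal A$, and put $\Lambda=\mathrm{blkdiag}(\mathrm{He}\,G_{ii})\succ O$. Group the nodes into $h$ levels according to the length of the longest chain ending at each node. Distinct nodes of one level have incomparable neighborhoods. Hence $G$ and $G^{-1}$ are block triangular over the levels and block diagonal within each level. In particular, $(G^{-1})_{ii}=G_{ii}^{-1}$.

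A positive semidefinite matrix with $h\times h$ blocks is at most $h$ times its block-diagonal part. Apply this to $\mathrm{He}\,G$ and to $\mathrm{He}(G^{-1})$. With Lemma 2a), we obtain
$$Q\prec G+G^\top\preceq2h\Lambda,\qquad G^{-1}+G^{-\top}\preceq2h\Lambda^{-1}. \tag{5}$$
A Schur complement in (1) gives
$$A_K^\top Q^{-1}A_K\prec G^{-\top}(G+G^\top-Q)G^{-1}\preceq G^{-1}+G^{-\top}.$$
Thus $A_K^\top\Lambda^{-1}A_K\prec4h^2\Lambda^{-1}$, which proves the upper bounds.

For the lower bounds, take $B=O$. We use one coordinate from each node of the chains, and set $A=O$, $G=Q=I$ on the other coordinates. On the selected coordinates, suppose that $G$ is nonsingular, has the pattern of $\mathcal A$, and satisfies $G+G^\top=\mathbf 1\mathbf 1^\top+vv^\top$. Put
$$G_\varepsilon=G+\varepsilon I,\qquad Q_\varepsilon=\mathbf 1\mathbf 1^\top+\varepsilon I,\qquad A_\varepsilon=\mathbf 1v^\top G_\varepsilon^{-1}.$$
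The matrix in (1) is then $\begin{bmatrix}v\\ \mathbf 1\end{bmatrix}\begin{bmatrix}v\\ \mathbf 1\end{bmatrix}^\top+\varepsilon I$, so $r_{\mathcal A}\le1$.

Any $\Delta=\mathrm{blkdiag}(\pm I_{n_i})$ is an isometry for every block-diagonal quadratic norm. Hence $r_{\rm diag}\ge\rho(\Delta A_\varepsilon)$. Put $a^\top=v^\top G^{-1}$, give $\Delta$ the signs of $a$, and let $\varepsilon\to0$. This yields $\kappa\ge\sum_i|a_i|$.

For one chain of length $h$, take $v=e_1$. Let $G$ be upper triangular, with ones above the diagonal and diagonal $(1,\frac12,\dots,\frac12)$. Then $a=(1,-2,2,-2,\dots)^\top$ and $\sum_i|a_i|=2h-1$.

For two disjoint chains, take $v=(\mathbf 1,-\mathbf 1)$ and $G=\mathrm{blkdiag}(V,V)$. Here $V$ is upper triangular, with ones on the diagonal and twos above it. Every $a_i$ equals $\pm1$, so $\sum_i|a_i|=2h$. ∎

Without nested neighborhoods, the advantage stays bounded however much dynamics is added. The proof uses a geometrically weighted sum, in the manner of Rota's renorming [23].

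**Theorem 2.** Let Assumption 1 hold.

a) If $h=1$, then $r_{\rm diag}\le3\,r_{\rm dyn}$ for every plant.

b) If $\mathcal N_i\subsetneq\mathcal N_j$ for some $i,j$ with $n_j\ge2$, then some plant has $r_{\rm dyn}=0<r_{\mathcal A}$.

*Proof.* a) By scaling, it suffices to show that (3) implies $r_{\rm diag}\le3$. All $G_k$ and $H=\mathrm{He}\,G_0$ are block diagonal. Define the block rows
$$\mathbf G=\big[3^{-k/2}G_kH^{-1/2}\big]_{k\ge0},\qquad \mathbf Z=\big[3^{-k/2}Z_kH^{-1/2}\big]_{k\ge0}.$$
Then $Q=\mathbf G\mathbf G^\top\succ O$ is block diagonal, and the static gain $K=\mathbf Z\mathbf G^\top Q^{-1}$ lies in $\mathcal S$.

Fix $y\in\mathbb R^n$ and write $y^\top Qy=\alpha^2+\beta^2$, where $\alpha=\|H^{-1/2}G_0^\top y\|$ and $\beta\ge0$. By definition,
$$\sum_{k\ge0}3^{-k}\|H^{-1/2}G_{k+1}^\top y\|^2=3\beta^2.$$
By both parts of Lemma 2,
$$\sum_{k\ge0}3^{-k}\|H^{-1/2}F_{k+1}^\top y\|^2\le6\,y^\top Hy\le6\alpha^2.$$
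Since $AG_k+BZ_k=G_{k+1}-F_{k+1}$, the row $\mathbf M=A\mathbf G+B\mathbf Z$ satisfies
$$\|\mathbf M^\top y\|\le\sqrt3\,\beta+\sqrt6\,\alpha\le3\,(y^\top Qy)^{1/2}.$$
Finally, $A_KQ=\mathbf M\mathbf G^\top$, and $\mathbf G^\top Q^{-1}\mathbf G$ is an orthogonal projector. Therefore $A_KQA_K^\top\preceq\mathbf M\mathbf M^\top\preceq9Q$.

b) Take $B=O$. On one coordinate of node $i$ followed by two of node $j$, let
$$A=\begin{bmatrix}0&1&0\\-1&0&1\\0&1&0\end{bmatrix}.$$
Set $A=O$ and $G=I$ on the other coordinates. Since $A^3=O$, for any $r,t>0$ the matrix
$$G(z)=\big[\,e_1,\ \ t(I-zA/r)^{-1}[e_2,\ e_3]\,\big]$$
is a polynomial with coefficients in $\mathcal A$. For the plant $A/r$ it gives $F=[e_1+ze_2/r,\ te_2,\ te_3]$, which satisfies (3) when $t>1/(4r^2)$. Thus $r_{\rm dyn}=0$.

On the other hand, $r_{\rm diag}\ge\rho(\mathrm{diag}(-1,1,1)A)=\sqrt2$. Hence $r_{\mathcal A}>0$ by Theorem 1. ∎

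**Remark 1.** The upper bounds above use only that $\mathcal A$ is the pattern of a partial order and that $\mathcal S\mathcal A\subset\mathcal S$. They therefore hold for directed information patterns too. We do not claim that the constant $3$ is optimal.

Next we consider the nonconvex conditions. If the merged graph has no edge, they are the LMIs $\mathcal K_{\rm diag}$ and $\mathcal K_{\rm ext}$. On every other graph they are hard to approximate.

**Theorem 3.** Fix any graph that satisfies Assumption 1 and has an edge. Given subsystem dimensions and rational matrices $A,B$, it is NP-hard to distinguish between
$$r_{\rm Lyap}=r_{\rm slack}=0\qquad\text{and}\qquad\mathcal K_{\rm all}=\emptyset .$$

*Proof.* The ends of an edge have different neighborhoods. So there are distinct nodes $a,b,c$ such that $b$ is adjacent to $a$ and $c$, while $a$ and $c$ are not adjacent.

By Appendix A, it is NP-hard to distinguish two kinds of two-input triples $(A_o,B_o,C_o)$. In the first, $A_o+B_oLC_o$ is nilpotent for some $L$. In the second, $\rho(A_o+B_oLC_o)\ge1$ for all $L$. Given such a triple, define
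$$x_a^+=A_ox_a+B_ou_c,\qquad x_b^+=x_c^+=C_o(A_ox_a+B_ou_c),$$
where $u_c$ consists of two inputs of node $c$. All other inputs have no effect, and all other nodes are scalar with $x_i^+=0$.

For $K\in\mathcal S$, the matrix $A_K$ maps the whole state space into
$$\mathcal V=\{x: x_b=x_c=C_ox_a,\ x_i=0\text{ for } i\ne a,b,c\}.$$
Since $K_{ca}=O$, it acts on $\mathcal V$ as $A_o+B_oLC_o$, where $L$ consists of the two effective rows of $K_{cb}+K_{cc}$. Every $L$ occurs. Hence $r_{\rm all}=\inf_L\rho(A_o+B_oLC_o)$.

Let $r>\rho(A_o+B_oLC_o)$, and let $P_o\succ O$ be a Lyapunov matrix for $(A_o+B_oLC_o)/r$. For $\lambda>0$, the positive definite form
$$V(x)=x_a^\top P_ox_a+\lambda\Big(\|x_b-C_ox_a\|^2+\|x_c-x_b\|^2+\sum_{i\ne a,b,c}x_i^2\Big)$$
has its matrix in $\mathcal S$. The term in parentheses vanishes exactly on $\mathcal V$, so $V(A_Kx)$ does not depend on $\lambda$. Also $V(A_Kx)<r^2V(x)$ on $\mathcal V\setminus\{0\}$. By Finsler's lemma, this inequality holds for all $x\ne0$ when $\lambda$ is large.

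Thus $r_{\rm Lyap}=r_{\rm slack}=r_{\rm all}$ for this plant, and the claim follows. ∎

**Remark 2.** Suppose that a polynomial-time test accepts only plants with $\mathcal K_{\rm all}\neq\emptyset$. Unless P = NP, it must reject some plant for which $\hat{\mathcal K}_{\mathcal S,\rm ext}$ certifies every positive rate. The convexification sought in [1] therefore cannot be both efficient and accurate to within a finite factor.

Theorem 3 concerns specially constructed plants. We now show that sparse certificates behave very differently on random ones. The difficulty is that certificates and gains may be arbitrarily large and ill-conditioned.

Let $\nu$ be either $\|\cdot\|$, with $\theta_\nu=2$, or $w$, with $\theta_\nu=\sqrt2$. For real $X$ with $H=\mathrm{He}\,X\succ O$, define
$$\nu_X(M)=\nu(H^{-1/2}X^\top MH^{-1/2}).$$

**Lemma 4.** For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and all fixed real $X,M_0$ with $\mathrm{He}\,X\succ O$,
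$$\Pr\Big[\min_{\|\Delta\|_F\le1}\nu_X(\Gamma+M_0+\Delta)\le\theta_\nu-\varepsilon\Big]\le e^{-cn^2}.$$

*Proof.* Put $\delta=\varepsilon/8$.

First, we move the numerical range of $X$ into a sector. Write $H^{-1/2}XH^{-1/2}=I+S$ with $S$ skew-symmetric, and let $|S|=(S^\top S)^{1/2}$. Define
$$X_\delta=X+\delta H^{1/2}|S|H^{1/2},\qquad H_\delta=\mathrm{He}\,X_\delta\succeq H.$$
Since $|v^*Sv|\le v^*|S|v$, the numerical ranges of $X_\delta$ and $X_\delta^\top$ lie in the sector $\delta|\mathrm{Im}\,\lambda|<\mathrm{Re}\,\lambda$.

For $T=H^{1/2}MH^{-1/2}$ we have $\nu_X(M)=\nu((I-S)T)$ and $\||S|T\|\le\|(I-S)T\|\le2\nu_X(M)$. Congruence by a contraction does not increase $\nu$, so
$$\nu_{X_\delta}(M)\le\nu\big((I-S+\delta|S|)T\big)\le(1+2\delta)\,\nu_X(M). \tag{6}$$

Second, we remove the conditioning of $X_\delta$. Let $\mathcal L(Y)=X_\delta^\top Y+YX_\delta$ and
$$\mathcal T(M)=2\mathcal L^{-1}(X_\delta^\top M).$$
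The map
$$Y\mapsto2\mathcal L^{-1}(H_\delta^{1/2}YH_\delta^{1/2})=2\int_0^\infty e^{-tX_\delta^\top}H_\delta^{1/2}YH_\delta^{1/2}e^{-tX_\delta}\,dt$$
is completely positive and fixes $I$. It therefore does not increase $\nu$, and
$$\nu(\mathcal T(M))\le\nu_{X_\delta}(M). \tag{7}$$
Since $\mathcal L$ commutes with transposition,
$$\mathcal T(M)+\mathcal T(M^\top)^\top=2M. \tag{8}$$

The matrix of $\mathcal T$ is $2(I\otimes X_\delta^\top)(I\otimes X_\delta^\top+X_\delta^\top\otimes I)^{-1}$. This is the function $\Phi(\lambda)=2\lambda(\lambda I+X_\delta^\top)^{-1}$ evaluated at $X_\delta^\top$. On the sector, $\|\Phi(\lambda)\|\le2|\lambda|/\mathrm{Re}\,\lambda\le2\sqrt2/\delta$. Lemma 3b) gives
$$\|\mathcal T(M)\|_F\le(7/\delta)\|M\|_F. \tag{9}$$

Third, we apply concentration. Let $k=\lceil\tau n\rceil$. Define $\phi(Y)$ as the mean of the $k$ largest singular values of $Y$ if $\nu=\|\cdot\|$, and of $\mathrm{He}\,Y$ if $\nu=w$. This is a seminorm, invariant under transposition, with $\phi\le\nu$ and $\phi(Y)\le\|Y\|_F/\sqrt k$. By Lemma 3d), we can fix $\tau=\tau(\delta)>0$ so that $\mathbb E\,\phi(\Gamma)\ge\theta_\nu-\delta$ for large $n$.

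The matrices $\Gamma$, $-\Gamma$ and $\Gamma^\top$ have the same law. The triangle inequality and (8) thus give
$$\mathbb E\,\phi(\mathcal T(\Gamma+M_0))\ge\mathbb E\,\phi(\mathcal T(\Gamma))\ge\mathbb E\,\phi(\Gamma)\ge\theta_\nu-\delta .$$
By (9) and Lemma 3e), we have $\phi(\mathcal T(\Gamma+M_0))\ge\theta_\nu-2\delta$, except with probability at most $e^{-\delta^4kn/98}$. For large $n$, (9) also gives $\phi(\mathcal T(\Delta))\le\delta$ whenever $\|\Delta\|_F\le1$. Now (6) and (7) yield
$$\nu_X(\Gamma+M_0+\Delta)\ge\frac{\theta_\nu-3\delta}{1+2\delta}\ge\theta_\nu-7\delta>\theta_\nu-\varepsilon. \qquad ∎$$

**Theorem 4.** Let $A=A_0+g\Gamma$, where $g>0$ and $A_0,B$ are arbitrary deterministic matrices. Put $s=\dim\mathcal S$.

a) For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, such that the following holds. If $n\ge n_0$ and $s\le cn^2/\log n$, then with probability at least $1-e^{-cn^2}$,
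$$r_{\rm Lyap}\ge(2-\varepsilon)g,\qquad r_{\rm slack}\ge(\sqrt2-\varepsilon)g,\qquad r_{\rm dyn}\ge(1-\varepsilon)g .$$

b) Let $A_0=O$, let $g$ be fixed, and let $s=o(n^2/\log n)$. Then, in probability,
$$r_{\rm diag},\ r_{\rm Lyap}\to2g,\qquad r_{\rm ext},\ r_{\mathcal S,\rm ext},\ r_{\mathcal A},\ r_{\rm slack}\to\sqrt2\,g .$$
Both limits are attained with $K=O$ and $G=I$.

*Proof.* By scaling, take $g=1$.

a) In each of the three cases, feasibility for $(A/r,B/r)$ gives an inequality
$$\nu\big(H^{-1/2}(X^\top\Gamma'+Y)H^{-1/2}\big)\le\beta,\qquad H=\mathrm{He}\,X\succ O. \tag{10}$$

For $\mathcal K_{\rm Lyap}$ and $\mathcal K_{\rm slack}$, take $\Gamma'=\Gamma$, $X=G^{-1}$, $Y=X^\top(A_0+BK)$ and $\beta=r$. In the first case, (10) holds with $\nu=\|\cdot\|$ by (1). In the second, it holds with $\nu=w$ by congruence in (2).

For $\mathcal K_{\rm dyn}$, apply Lemma 2b) to $F_1^\top$. This gives (10) with $\nu=\|\cdot\|$, $\Gamma'=\Gamma^\top$, $X=G_0$, $Y=(A_0G_0+BZ_0-rG_1)^\top$ and $\beta=2r$.

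The free parameters are $(X,K)$ or $(G_0,Z_0,rG_1)$, and all lie in $\mathcal S$. So $X$ is linear, and $Y$ is at most quadratic, in at most $3s$ real variables. If a claimed bound fails, then (10) holds for some parameter value with $\beta=\theta_\nu-\varepsilon$.

Appendix B deduces from Lemma 4 that this event has probability at most $n^{Cs}e^{-c'n^2}+e^{-n^2/2}$. Here $C$ is absolute and $c'>0$ depends only on $\varepsilon$. Choosing $c$ small proves a).

b) With $K=O$ and $G=I$, we have $r_{\rm diag}\le\|\Gamma\|$ and, by Lemma 3a), $r_{\rm ext}\le w(\Gamma)$. Lemma 3d) gives $\|\Gamma\|\to2$. Applied to a fine finite set of points on the unit circle, it also gives
$$w(\Gamma)=\max_{|z|=1}\|\mathrm{He}(z\Gamma)\|\to\sqrt2.$$
Combine these limits with a) and the inequalities $r_{\rm Lyap}\le r_{\rm diag}$ and $r_{\rm slack}\le r_{\mathcal A}\le r_{\mathcal S,\rm ext}\le r_{\rm ext}$. ∎

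**Remark 3.** There are at most $n^{2s}$ patterns with $s$ entries. By a union bound, part a) remains true when the graph is chosen after the plant has been observed. The bound on $r_{\rm dyn}$ uses only $G_0,G_1,Z_0\in\mathcal S$, so it persists when all later coefficients are dense.

## V. APPLICATION TO $H_\infty$ CONTROL

Add a disturbance $d$ and a performance output $y$:
$$x(k+1)=Ax(k)+Bu(k)+B_wd(k),\qquad y(k)=Cx(k)+Du(k)+D_wd(k).$$
Put $C_K=C+DK$. The extended bounded real inequality of [4] is
$$\begin{bmatrix}-Q&\ast&\ast&\ast\\ (A_KG)^\top&Q-G-G^\top&\ast&\ast\\ B_w^\top&O&-\gamma I&\ast\\ O&C_KG&D_w&-\gamma I\end{bmatrix}\prec O. \tag{11}$$
Define $\mathcal K^{\infty,\gamma}_{\rm diag}$ and $\mathcal K^{\infty,\gamma}_{\mathcal A}$ from (11), using the restrictions in Section II. Let $\mathcal K^{\infty,\gamma}_{\mathcal S,\rm ext}$ be the clique-wise set of [1, Theorem 2].

**Theorem 5.** Under Assumption 1, $\mathcal K^{\infty,\gamma}_{\mathcal S,\rm ext}\subset\mathcal K^{\infty,\gamma}_{\mathcal A}$ for every choice of cliques. Every $K\in\mathcal K^{\infty,\gamma}_{\mathcal A}$ belongs to $\mathcal K^{\infty,\gamma}_{\rm diag}$, with the same $\gamma$, for the plant in which $A,B,C,D$ are divided by $2h$.

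*Proof.* The clique-wise set includes the second constraint of (4). As in Lemma 1, $\tilde GE^{+\top}=EG$ with $G\in\mathcal A$. Multiplying its other constraint by $\mathrm{blkdiag}(E^+,E^+,I,I)$ and by the transpose gives (11).

By Schur complements, (11) implies that for $(x,d)\ne0$,
$$(A_Kx+B_wd)^\top Q^{-1}(A_Kx+B_wd)+\gamma^{-1}\|C_Kx+D_wd\|^2<x^\top(G^{-1}+G^{-\top})x+\gamma\|d\|^2 .$$
It also implies (1), and hence (5). With $Q_0=2h\Lambda$, we therefore have $Q^{-1}\succeq Q_0^{-1}$ and $G^{-1}+G^{-\top}\preceq4h^2Q_0^{-1}$. Insert these bounds and replace $x$ by $x/2h$. The result is the bounded real inequality for the scaled plant, with the block-diagonal matrix $Q_0$. ∎

## VI. EXAMPLES

The following values are consequences of the theorems. No simulation is involved.

*Rings, grids and regular graphs.* A regular graph has $h=1$ after merging. So does a triangle-free graph of minimum degree at least two. On these graphs, the convex method of [1] gives nothing beyond the extended LMI for the merged subsystems. If at least two subsystems remain, then $\kappa=2$.

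*Linked groups.* The experiments of [1] use complete groups joined in a row by single edges. Nodes of a group that carry no joining edge have equal neighborhoods and are merged, after which $h\le2$. The certified rate is then within a factor $4$ of that of the merged block-diagonal LMI.

*A random plant on a star.* Take scalar subsystems, $B=I$ and $A=g\Gamma$ with fixed $g>1$, so that $s=3n-2$. The center observes every state, and its input alone makes the plant controllable almost surely. Hence $r_{\rm all}=0$. Nevertheless, Theorem 4 shows that $\hat{\mathcal K}_{\mathcal S,\rm ext}$ and $\mathcal K_{\rm dyn}$ are both empty with probability tending to one.

## VII. CONCLUSION

Once equal neighborhoods are merged, the largest convex slack structure improves the block-diagonal rate by a worst-case factor between $2h-1$ and $2h$. For $h=1$, its dynamic extension gains at most a factor $3$. Unless P = NP, the nonconvex clique-wise condition admits no efficient approximation beyond disjoint unions of cliques. On Gaussian plants and sparse graphs, it certifies asymptotically the same rate as the zero gain with an identity slack. The optimal constant in Theorem 2, the limit of $r_{\rm dyn}$ in Theorem 4, and the need for the factor $\log n$ there remain open.

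## APPENDIX

### A. The gap used in Theorem 3

Hardness of pole placement and of stabilization by output feedback is due to [15] and [11]–[14], respectively. Theorem 3 needs a gap between nilpotence and instability, so we include a direct reduction.

Given positive integers $c_1,\dots,c_\ell,t$, it is NP-hard to decide whether
$$t=\sum_i\sigma_ic_i\quad\text{for some }\sigma_i\in\{0,1,2\}. \tag{12}$$
To see this, encode the nonempty sets and the universe of an Exact Cover instance [24] as numbers with digits $0,1$ in base $2\ell+1$. No carries occur, so the solutions of (12) are the exact covers.

Put $f(z)=\prod_i(1+c_iz)$ and
$$M(z)=\sum_jM_jz^j=z^{7\ell}\begin{bmatrix}z^{2\ell}f+\alpha&-z^{4\ell}q\\ p&-z^{2\ell}f+\beta\end{bmatrix}.$$
The free polynomials are as follows:

- $\alpha$ and $p-1-tz$ are supported in degrees $2,\dots,2\ell$;
- $\beta$ and $z^{4\ell}(q-1)$ are supported in degrees $4\ell+1,\dots,6\ell$.

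In each column of $M$, both entries are free in the same degrees. The block companion matrix of the recursion $\xi(k)=-\sum_jM_j\xi(k-j)$ is therefore $A_o+B_oLC_o$ with $L$ unrestricted. Here $A_o$ has order $26\ell$, $B_o=[I_2\ \ O]^\top$, and $C_o$ selects $4\ell-1$ delayed coordinates. Moreover, $\det(I-z(A_o+B_oLC_o))$ equals
$$\det(I+M)=1+z^{7\ell}(\alpha+\beta)+z^{14\ell}\big[z^{4\ell}(pq-f^2)+z^{2\ell}f(\beta-\alpha)+\alpha\beta\big]. \tag{13}$$

If (12) holds, take $\alpha=\beta=0$, $p=\prod_i(1+c_iz)^{\sigma_i}$ and $q=f^2/p$. Then (13) equals $1$, and the closed loop is nilpotent.

Conversely, suppose $\rho(A_o+B_oLC_o)\le\varepsilon$, where $\delta:=2^{26\ell}\varepsilon\le1$. Every nonconstant coefficient of (13) then has modulus at most $\delta$. The terms $z^{7\ell}\alpha$ and $z^{7\ell}\beta$ occupy disjoint degrees below $14\ell$, so their coefficients are bounded by $\delta$. Those of $pq-f^2$ are then bounded by $(1+f(1)+2\ell)\delta$.

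Choose a rational $\varepsilon>0$, of polynomial bit length, that makes this last bound smaller than
$$\frac{1}{4\ell\,\big(8\ell(1+\max_ic_i)\big)^{4\ell}}.$$
Apply Rouché's theorem on circles of radius $1/(8\ell)$ about the roots of $\lambda^{2\ell}\prod_i(\lambda+c_i)^2$. It matches these roots, with multiplicity and within $1/(8\ell)$, to the roots of $\lambda^{4\ell}(pq)(1/\lambda)$.

The $2\ell$ roots of $\lambda^{2\ell}p(1/\lambda)$ sum to $-t$. Hence $|t-\sum_i\sigma_ic_i|\le1/4$ for some $\sigma_i\in\{0,1,2\}$, and integrality gives (12). Dividing $A_o$ and $B_o$ by $\varepsilon$ produces the required gap. ∎

### B. Uniformity over the certificates in Theorem 4

Consider one of the three families $(X,Y)$ in (10). Factor $H=RR^\top$ with $R=L\,\mathrm{diag}(d_1,\dots,d_n)$ and $L$ unit lower triangular. The entries of $L$ are ratios of minors of $H$, with positive denominators. Treat the $d_i$ as additional variables, so that there are at most $3s+n\le4s$ variables. Since $\nu$ is invariant under orthogonal similarity, the left side of (10) equals $\nu(R^{-1}(X^\top\Gamma'+Y)R^{-\top})$.

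To each parameter value, attach the subspace
$$\mathcal V=\{(M,T,t)\in\mathbb R^{n\times n}\times\mathbb R^{n\times n}\times\mathbb R:\ X^\top M+tY=RTR^\top\}.$$
After clearing denominators, $\mathcal V=\ker J$ for a polynomial matrix $J$ of degree $O(n^2)$. It has full row rank because $X$ is nonsingular. The entries of the projector $\Pi=J^\top(JJ^\top)^{-1}J$ lie in $[-1,1]$. They are rational functions of degree $O(n^4)$ with the positive denominator $\det(JJ^\top)$.

Compare each entry of $\Pi$ with each multiple of $n^{-4}$ in $[-1,1]$. By Lemma 3c), the outcomes split the parameter values into at most $n^{Cs}$ classes, with $C$ absolute. Within a class, the projectors differ by $O(n^{-2})$ in norm. Fix one representative of each class. These choices do not depend on $\Gamma$.

By Lemma 3e), $\|\Gamma'\|_F\le2\sqrt n$ except with probability at most $e^{-n^2/2}$. Suppose that this bound holds, and that some parameter value satisfies (10) with $\beta=\theta_\nu-\varepsilon$. Its subspace then contains a point $(\Gamma',T,1)$ with $\nu(T)\le\theta_\nu-\varepsilon$. This point has Euclidean norm $O(\sqrt n)$.

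The subspace of the representative $(X',Y')$ therefore contains a point within $O(n^{-3/2})$ of it. Dividing by the last coordinate gives a point $(\Gamma'+\Delta,T',1)$ of that subspace, with $\|\Delta\|_F+\|T'-T\|_F=O(1/n)$. For large $n$, we obtain $\|\Delta\|_F\le1$ and
$$\nu_{X'}\big(\Gamma'+X'^{-\top}Y'+\Delta\big)=\nu(T')\le\theta_\nu-\varepsilon/2 .$$
For each representative, Lemma 4 bounds the probability of this event by $e^{-c'n^2}$. Summing over the representatives gives the bound $n^{Cs}e^{-c'n^2}+e^{-n^2/2}$. ∎
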